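# Canonical DAGs with Signed Hidden Variables

Claude

*Autonomous unpublished manuscript*

### Abstract

This paper determines which distributions the canonical DAG of an acyclic mixed graph generates when its hidden variables may have negative weights. Among strictly positive distributions on finite state spaces, and among strictly positive smooth densities on a cube, these are exactly the nested Markov distributions, for every graph. We characterize the ancestral graphs for which every strictly positive discrete Markov distribution is obtained. For an ancestral graph without undirected edges, every distribution in the Gaussian model is obtained.

The construction also applies to ordinary discrete DAG models with positive tables and parentless hidden variables. With sufficiently many hidden states these models are curved exponential families, with no singular points. If the number of hidden states is unrestricted, a causal effect that is not identified in general is unidentified at almost every parameter value.

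**Key words:** ancestral graph, canonical DAG, curved exponential family, identification, latent variable, nested Markov model, quasiprobability.

## 1 Introduction

Our aim is to account exactly for the gap between a directed acyclic graph (DAG) model with hidden variables and the smooth model that is used in its place.

Richardson and Spirtes (2002) associate with each ancestral graph a *canonical DAG*, in which every bi-directed edge is replaced by a hidden common parent. The two graphs imply the same independence relations among the observed variables. One might therefore hope that the DAG provides a *full* parametrization, generating every distribution that obeys these relations. Sections 7.3.1 and 8.6 of their paper exhibit two obstacles: a DAG with hidden variables may impose further equations, and it may impose inequalities.

The equations define the nested Markov model (Tian and Pearl, 2002; Richardson et al., 2023). Evans (2018) proved that for discrete variables this model has the same dimension as the hidden variable model. That result supplies no representation for the distributions that violate an inequality.

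Consider three variables with values $\pm1$, each pair joined by a bi-directed edge. Let the hidden variables $\xi_{ab},\xi_{bc},\xi_{ac}$ be independent fair signs. Give $a$ the table
$$k_a(x_a\mid \xi)=\tfrac12\{1+r\,x_a(\xi_{ab}+\xi_{ac})\},$$
and treat $b$ and $c$ similarly. The observed distribution is
$$\tfrac18\{1+r^2(x_ax_b+x_bx_c+x_ax_c)\}.$$
The tables are non-negative only if $|r|\le 1/2$, yet the result is a distribution whenever $|r|\le1$. At $r=1$ the three variables are copies of one fair coin, which no ordinary parametrization of this DAG can produce (Fritz, 2012).

We show that the same happens for every graph:

*A strictly positive distribution on a finite state space is nested Markov if and only if the canonical DAG generates it with ordinary tables at the observed vertices and real weights, summing to one, at the hidden vertices.*

In fact a single extra real parameter suffices. If each variable of an ordinary causal model is independently randomized with probability $s$, the observed distribution is a polynomial in $s$. Every nested Markov distribution is the value of such a polynomial at a negative $s$.

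The proof moves from any parametrization to any target by explicit corrections, which are small when the target is close. It therefore also yields results in which no negative weights appear. For discrete models with positive tables and parentless hidden variables:

- the model is a curved exponential family once the hidden variables have enough states, in contrast with the examples of Geiger et al. (2001);
- when hidden state spaces are unrestricted, a failure of the usual identification procedure means non-identification at almost every parameter value.

Section 2 contains definitions, and Section 3 the construction. The representation is Theorem 4.1. Section 5 identifies the ancestral graphs for which it is a full parametrization of the Markov model (Theorem 5.1). The two results just listed are Theorems 6.1 and 6.2. Section 7 treats continuous variables. Earlier work is reviewed in Section 8, and Section 9 concludes.

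## 2 Basic Definitions

### 2.1 Graphs

Except in Section 5.3, $\mathcal G$ has a finite vertex set $V$, directed and bi-directed edges, and no directed cycle. Two vertices may be joined by an edge of each type. For $A\subseteq V$, the set $\mathrm{pa}(A)$ consists of all parents of vertices in $A$, and may intersect $A$. The set $\mathrm{an}(A)$ of ancestors includes $A$.

The *head* of $A$ is $\mathrm{hd}(A)=A\setminus\mathrm{pa}(A)$, the set of its vertices having no child in $A$. A non-empty set is *connected* if it is connected by the bi-directed edges within it. The *districts* of $A$ are its maximal connected subsets.

Let $\mathcal D$ be a DAG with observed vertices $V$ and hidden vertices $L$. Write $L(A)$ for the set of hidden vertices from which there is a directed path into $A$ with no observed vertex before the last. The *projection* of $\mathcal D$ is the graph on $V$ in which

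- $u\to v$ if there is a directed path from $u$ to $v$ with all interior vertices hidden;
- $u\leftrightarrow v$ if $u\ne v$ and $L(\{u\})\cap L(\{v\})\neq\emptyset$.

Throughout, $\mathcal D$ has projection $\mathcal G$, and $\mathrm{pa}$, $\mathrm{an}$, $\mathrm{hd}$ refer to $\mathcal G$. We call $\mathcal D$ *exogenous* if no hidden vertex has a parent. An example is the canonical DAG $\mathcal D(\mathcal G)$, which has one hidden vertex for each bi-directed edge.

### 2.2 Signed Parametrizations

Until Section 7 each $v\in V$ has a finite state space $\mathfrak X_v$ with at least two elements, two of which are labelled $0$ and $1$. Put $u_v=1/|\mathfrak X_v|$ and $u_A=\prod_{v\in A}u_v$. Define $\chi(0)=1$, $\chi(1)=-1$, and $\chi=0$ at all other states.

A *signed parametrization* of $\mathcal D$ assigns a finite state space to each hidden vertex, and a real table $k_a$ to each vertex $a$. The table is a function of $x_a$ and the values of the parents of $a$, and sums to one over $x_a$. The parametrization is *proper* if all entries are non-negative, and *positive* if all are strictly positive. Its *kernels* are the functions
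$$Q_A(x_V)=\sum_{x_L}\ \prod_{l\in L}k_l\ \prod_{v\in A}k_v,\qquad A\subseteq V, \tag{1}$$
and it is said to *generate* $Q_V$. In the proper case, $Q_A$ is the distribution of $X_A$ in an experiment that sets the other observed variables.

### 2.3 Kernel Systems and the Nested Model

The following identities are due to Tian and Pearl (2002). We include the proof to show that non-negativity is not used.

**Lemma 2.1** *The kernels of a signed parametrization satisfy:*

(K1) *$Q_A$ depends only on $x_{A\cup\mathrm{pa}(A)}$, and $Q_\emptyset=1$;*

(K2) *$Q_A$ is the product of $Q_C$ over the districts $C$ of $A$;*

(K3) *$\sum_{x_v}Q_A=Q_{A\setminus\{v\}}$ for each $v\in\mathrm{hd}(A)$.*

*Proof:* A hidden vertex outside $L(A)$ has no child in $A\cup L(A)$. Such vertices may thus be summed out of (1), children before parents. The remaining tables involve only $L(A)$, $A$ and $\mathrm{pa}(A)$, which gives (K1). The sets $L(C)$ for different districts are disjoint, so the remaining sum factorizes, giving (K2). If $v\in\mathrm{hd}(A)$ then $x_v$ occurs in no remaining table except $k_v$, giving (K3). □

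A family $\mathcal A$ of subsets of $V$ is *closed* if, whenever it contains $A$, it contains the districts of $A$ and the sets $A\setminus\{v\}$ for $v\in\mathrm{hd}(A)$. A *kernel system* on $\mathcal A$ is a collection of real functions $(Q_A)_{A\in\mathcal A}$ satisfying (K1)–(K3).

Let $\mathcal R$ be the smallest closed family containing $V$. We call a distribution $P$ *nested Markov* if $P=Q_V$ for a non-negative kernel system on $\mathcal R$. For strictly positive $P$ this is the usual nested model in factorized form (Richardson et al., 2023; Evans and Richardson, 2019). The set of strictly positive nested Markov distributions is denoted $\mathcal K_+(\mathcal G)$.

**Lemma 2.2** *Let $\mathcal A$ be the smallest closed family containing $A_1,\dots,A_r$. If $Q_{A_1},\dots,Q_{A_r}$ are strictly positive in a kernel system on $\mathcal A$, then so is every kernel in the system. Each is obtained from these $r$ kernels by a fixed sequence of sums, products and quotients.*

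*Proof:* Suppose the claim holds for $A$. It passes to $A\setminus\{v\}$, for $v\in\mathrm{hd}(A)$, by (K3).

Let $C$ be a district of $A$. List $A$ as $v_1,\dots,v_n$, parents before children, and put $A^i=\{v_1,\dots,v_i\}$. Both $A^i$ and $C\cap A^i$ are in $\mathcal A$, and $Q_{A^i}>0$ is obtained from $Q_A$ by summation. If $v_i\in C$, the districts of $A^i$ and $A^{i-1}$ outside $C$ are the same. Hence by (K2), $Q_{A^i}/Q_{A^{i-1}}=Q_{C\cap A^i}/Q_{C\cap A^{i-1}}$. Multiplying these equations gives
$$Q_C=\prod_{i:\,v_i\in C}Q_{A^i}/Q_{A^{i-1}}, \tag{2}$$
so the claim passes to $C$. □

## 3 Changing One Kernel at a Time

In this section $\mathcal D$ is exogenous. We show that the kernel of a connected set can be changed in any way that leaves the sums in (K3) fixed, without disturbing the kernel of any set that does not contain it.

### 3.1 Contrasts

A *contrast* on a connected set $C$ is a function $f$ of $x_{C\cup\mathrm{pa}(C)}$ such that $\sum_{x_h}f=0$ for every $h\in\mathrm{hd}(C)$. In particular, a contrast on $\{v\}$ is a function that can be added to the table of $v$ without changing its sums.

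**Lemma 3.1** *Every contrast on $C$ can be written as*
$$f=\sum_j c_j\prod_{v\in C}g_{jv}, \tag{3}$$
*where $g_{jv}$ is a contrast on $\{v\}$ with $|g_{jv}|\le1$. There are at most $|\mathfrak X_V|$ terms, the $g_{jv}$ do not depend on $f$, and each $c_j$ is a value of $f$.*

*Proof:* Let $y$ range over the configurations of $C\cup\mathrm{pa}(C)$ with $y_h\ne0$ for all $h\in\mathrm{hd}(C)$. For $v\in C$ put $y'_v=0$ if $y_v\neq0$, and $y'_v=1$ otherwise. Define
$$g_{yv}=\big(\mathbb 1[x_v=y_v]-\mathbb 1[x_v=y'_v]\big)\,\mathbb 1[x_{\mathrm{pa}(v)}=y_{\mathrm{pa}(v)}].$$
If $v$ has a child in $C$, the factor belonging to that child vanishes unless $x_v=y_v$. Consequently
$$\prod_{v\in C}g_{yv}=\mathbb 1[x_{\mathrm{pa}(C)}=y_{\mathrm{pa}(C)}]\prod_{h\in\mathrm{hd}(C)}\big(\mathbb 1[x_h=y_h]-\mathbb 1[x_h=0]\big).$$
Thus $\sum_yf(y)\prod_vg_{yv}$ is a contrast on $C$, and it agrees with $f$ wherever no head coordinate is $0$. The zero-sum conditions determine a contrast from these values, so the two are equal. □

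Note that $f$ need not sum to zero over a vertex outside the head, although the factor assigned to that vertex does. The unwanted part of that factor is removed by a child.

### 3.2 Inserting a Contrast

**Lemma 3.2** *Given a signed parametrization with kernels $Q_A$, and a contrast $f$ on $C$, there is a signed parametrization with kernels*
$$Q'_A=\begin{cases}Q_A+f\,Q_{A\setminus C}&\text{if }C\subseteq A,\\ Q_A&\text{otherwise.}\end{cases} \tag{4}$$
*It is obtained by attaching a fixed number of independent fair signs to the hidden variables, and changing each entry in the tables of $C$ by at most $|\mathfrak X_V|\max|f|^{1/|C|}$.*

*Proof:* Write $f$ as in (3). Choose numbers $a_{jv}$ of absolute value $|c_j|^{1/|C|}$ with $\prod_{v\in C}a_{jv}=c_j$. Let $T$ be a spanning tree of $C$ consisting of bi-directed edges. For each $j$ and each $e\in T$, attach a new fair sign $\xi_{je}\in\{-1,1\}$, as an independent component, to a hidden parent common to the endpoints of $e$. For $v\in C$ put
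$$k'_v=k_v+\sum_ja_{jv}\,g_{jv}\prod_{e\in T:\,v\in e}\xi_{je},$$
and leave the other observed tables unchanged. Each $k'_v$ sums to one over $x_v$.

Expand $\prod_{v\in A}k'_v$. A term of the expansion labels each vertex of $C$: the label is $j$ if the $j$th summand was chosen, and is blank if $k_v$ was chosen or $v\notin A$. If the endpoints of some $e\in T$ have different labels, then some $\xi_{je}$ occurs exactly once, and the term averages to zero.

Since $T$ is connected, only constant labellings remain. The blank labelling contributes $Q_A$ to (1). The constant labelling $j$ occurs only if $C\subseteq A$, and then contributes $c_j\big(\prod_{v\in C}g_{jv}\big)Q_{A\setminus C}$. Summing over $j$ gives (4). □

We refer to this operation as *inserting $f$ at $C$*.

### 3.3 Every Kernel System Is Realized

**Theorem 3.3** *Let $(Q^*_A)$ be a kernel system on a closed family $\mathcal A$. Any signed parametrization of an exogenous DAG $\mathcal D$ can be transformed into one with kernels $Q^*_A$, $A\in\mathcal A$, by one insertion at each connected member of $\mathcal A$. The inserted contrasts are polynomials in the initial and target kernels, and vanish if these agree on $\mathcal A$.*

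*Proof:* Take the connected members of $\mathcal A$ in order of increasing size. On reaching $C$, suppose the current kernels $Q$ agree with $Q^*$ at all earlier members. For $h\in\mathrm{hd}(C)$, the districts of $C\setminus\{h\}$ are earlier members. So by (K3) and (K2),
$$\sum_{x_h}(Q^*_C-Q_C)=Q^*_{C\setminus\{h\}}-Q_{C\setminus\{h\}}=0 .$$
Together with (K1), this shows that $f=Q^*_C-Q_C$ is a contrast on $C$.

Insert $f$ at $C$. By (4) the kernel of $C$ becomes $Q^*_C$. No earlier member contains $C$, so their kernels are unchanged. When all connected members have been treated, (K2) gives agreement throughout $\mathcal A$. The last assertion follows from (4) by induction. □

## 4 The Signed Model

### 4.1 The Representation Theorem

Given a proper parametrization and a real number $s$, replace each observed table $k_v$ by $(1-s)k_v+su_v$. The function generated is
$$P_s=\sum_{A\subseteq V}(1-s)^{|A|}s^{|V\setminus A|}\,u_{V\setminus A}\,Q_A .$$
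For $0\le s\le1$ this is the distribution obtained by randomizing each variable independently with probability $s$.

**Theorem 4.1** *Let $\mathcal D$ be any DAG with projection $\mathcal G$, and let $P$ be a probability distribution on the finite set $\mathfrak X_V$. The following are equivalent:*

(i) *$P=Q_V$ for some real kernel system on $\mathcal R$;*

(ii) *$P$ is generated by a signed parametrization of $\mathcal D$;*

(iii) *$P$ is generated by a signed parametrization of $\mathcal D(\mathcal G)$ whose observed tables are all non-negative;*

(iv) *$P=P_s$ for a positive parametrization of $\mathcal D(\mathcal G)$ and some $s<0$.*

*Every nested Markov distribution satisfies these conditions, and in (iv) one value of $s$ and one choice of hidden state spaces serve for all of them. Conversely, a strictly positive distribution satisfying the conditions is nested Markov.*

In words, for strictly positive distributions, dropping non-negativity at the hidden vertices removes every inequality constraint and no equality constraint.

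*Proof:* (i)⇒(iv) Apply Theorem 3.3 to $\mathcal D(\mathcal G)$, starting from constant hidden variables and uniform tables. In the result the hidden variables are uniform. Let $M$ bound the absolute values of the observed tables $k_v$, and take $t>M\max_v|\mathfrak X_v|$. The tables $\tilde k_v=(k_v+tu_v)/(1+t)$ are positive, and $k_v=(1+t)\tilde k_v-tu_v$. This gives (iv) with $s=-t$.

(iv)⇒(iii) If $v$ has a hidden parent, attach to that parent an independent two-valued component with weights $1-s$ and $s$. Let $v$ use its positive table at the first value, and the uniform table at the second.

Suppose $v$ has no hidden parent, and let $k_v$ now denote its signed table. Then $P=k_vQ_{V\setminus\{v\}}$. With $A=\mathrm{an}(\{v\})$, we also have $P(x_A)=k_vP(x_{A\setminus\{v\}})$ by (K3). Hence $k_v(\cdot\mid z)$ is non-negative at each parent configuration $z$ of positive probability. If $z$ has probability zero, choose $y$ with $k_v(y\mid z)\ne0$. Then $Q_{V\setminus\{v\}}$ vanishes wherever $x_v=y$ and $x_{\mathrm{pa}(v)}=z$. Replacing $k_v(\cdot\mid z)$ by a point mass at $y$ therefore leaves $P$ unchanged. Treat these vertices one at a time.

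(iii)⇒(ii) For each edge $u\leftrightarrow v$, generate its hidden variable at some vertex of $L(\{u\})\cap L(\{v\})$. Let every hidden vertex of $\mathcal D$ also record the values of all its parents. Each observed vertex can then read the arguments of its table in $\mathcal D(\mathcal G)$. This preserves every kernel.

(ii)⇒(i) This is Lemma 2.1.

In a non-negative kernel system, (K3) shows that all entries lie in $[0,1]$. The inserted contrasts, and hence $M$, are then bounded in terms of $\mathcal G$ and $\mathfrak X_V$ alone. The number of attached signs is also fixed. This proves the uniformity in (iv). The final assertion follows from Lemma 2.2. □

### 4.2 Equality Constraints

**Corollary 4.2** *Let $\mathcal A$ be closed. A polynomial in the entries of $(Q_A)_{A\in\mathcal A}$ vanishes for every proper parametrization of $\mathcal D$ if and only if it vanishes for every kernel system on $\mathcal A$.*

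*Proof:* One direction is Lemma 2.1. For the other, fix the hidden state spaces. The proper parametrizations form a polytope whose affine hull is the set of signed parametrizations. A polynomial vanishing on the former therefore vanishes on the latter. By Theorem 3.3 and the proof of (iii)⇒(ii), every kernel system arises from a signed parametrization of $\mathcal D$. □

Taking $\mathcal A=\mathcal R$ recovers the completeness theorem of Evans (2018).

### 4.3 Distributions with Zeros

Strict positivity cannot be omitted from the last sentence of Theorem 4.1. Let $a_1,a_2,a_3\in\{0,1\}$ form a complete DAG. Let $b_1,b_2,b_3\in\{-1,1\}$ form a bi-directed triangle, with $a_i\to b_i$. Take $a$ uniform on $\{100,010,001\}$, and put
$$Q_{\{b_1,b_2,b_3\}}=\tfrac18\Big(1-\sum_{i<j}\mathbb 1[a_i=a_j=0]\,b_ib_j\Big).$$
This function and its margins satisfy (K1)–(K3). It is non-negative on the support of $a$, so it defines a distribution satisfying (i).

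In any kernel system for this distribution, $Q_{\{b_i,b_j\}}$ is concentrated on $b_i\ne b_j$ when $a_i=a_j=0$. No distribution of three binary variables has these three margins. Hence the kernel of the triangle has a negative entry at $a=000$.

## 5 Ancestral Graphs

In Sections 5.1 and 5.2, $\mathcal G$ is an ancestral graph without undirected edges. We use Theorem 3.18 of Richardson and Spirtes (2002): $X$ and $Y$ are m-separated by $Z$ if and only if $Z$ separates them in the *augmented graph* on the vertices anterior to $X\cup Y\cup Z$. Two vertices are joined in the augmented graph when a path within that set connects them and has only colliders in its interior.

Two observations follow for a set $A=\mathrm{an}(A)$ and a district $C$ of $A$:

(A1) $C\cup\mathrm{pa}(C)$ is complete in the augmented graph on $A$;

(A2) if $v\in C\cap\mathrm{hd}(A)$, then every neighbour of $v$ in that graph is in $C\cup\mathrm{pa}(C)$.

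If $P$ is generated by a signed parametrization, then $P(x_A)=Q_A=\prod_CQ_C$ for every such $A$. By (A1), $P$ obeys the global Markov property. We now determine when the converse holds.

### 5.1 When the Parametrization Is Full

Call a non-empty set $W$ *linked* if $W\subseteq C\cup\mathrm{pa}(C)$ for some connected $C\subseteq\mathrm{an}(W)$. Call it *directly linked* if $C$ can be chosen so that, in addition, $\mathrm{hd}(C)\subseteq W$. (This last inclusion itself implies $C\subseteq\mathrm{an}(W)$.)

**Theorem 5.1** *The signed parametrizations of $\mathcal D(\mathcal G)$ generate every strictly positive distribution on $\mathfrak X_V$ obeying the global Markov property if and only if every linked set is directly linked.*

Write $\mathcal P_+(\mathcal G)$ for this set of Markov distributions. The proof uses two published facts. First, $\mathcal P_+(\mathcal G)$ is a smooth manifold, the diffeomorphic image of an open subset of Euclidean space under a polynomial map (Evans and Richardson, 2014). Second, $\mathcal K_+(\mathcal G)$ is a smooth manifold and a curved exponential family (Evans and Richardson, 2019), of dimension
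$$d(\mathcal G)=\sum_{C\in\mathcal R\text{ connected}}|\mathfrak X_{\mathrm{pa}(C)}|\prod_{h\in\mathrm{hd}(C)}(|\mathfrak X_h|-1). \tag{5}$$

*Proof:* By Theorem 4.1 we must decide when $\mathcal K_+(\mathcal G)=\mathcal P_+(\mathcal G)$.

*Necessity.* Let $W$ be linked. Put $\rho=1+\frac12\prod_{v\in W}\chi(x_v)$ and $P=u_V\rho$. A relation $X\perp\!\!\!\perp Y\mid Z$ can fail under $P$ only if $W\subseteq X\cup Y\cup Z$ and $W$ meets both $X$ and $Y$. In that case (A1) shows that $X$ and $Y$ are not m-separated by $Z$. Hence $P\in\mathcal P_+(\mathcal G)$.

Suppose that $P$ is nested Markov. Choose a minimal $A\in\mathcal R$ with $Q_A=u_A\rho$. By (K1), $A\ne\emptyset$ and $W\subseteq A\cup\mathrm{pa}(A)$. By (K3) and minimality, $\mathrm{hd}(A)\subseteq W$.

Order $A$ as in Lemma 2.2. Its last vertex lies in $W$, so summing over that vertex leaves a constant. By (2), the district $C$ containing it has $Q_C=u_C\rho$. Minimality gives $C=A$, so $W$ is directly linked.

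*Sufficiency.* Let $I_W$ be the space of functions of $x_W$ that sum to zero in each coordinate. The tangent space of the probability simplex is $\bigoplus_{W\ne\emptyset}I_W$.

Suppose $W$ is not linked. Put $A=\mathrm{an}(W)$ and choose $v\in\mathrm{hd}(A)\subseteq W$. Let $C$ be the district of $A$ containing $v$, and choose $w\in W\setminus(C\cup\mathrm{pa}(C))$. By (A2), $v$ and $w$ are m-separated by $A\setminus\{v,w\}$. Linearizing this independence at the uniform distribution forces the components in $I_{W'}$ to vanish whenever $\{v,w\}\subseteq W'\subseteq A$. In particular this holds for $W'=W$. Therefore
$$\dim\mathcal P_+(\mathcal G)\le\sum_{W\text{ linked}}\dim I_W .$$

If $W$ is directly linked by $C$, every $f\in I_W$ is a contrast on $C$. Inserting $\epsilon f$ into the uniform parametrization generates $u_V+\epsilon fu_{V\setminus C}$, which is in $\mathcal K_+(\mathcal G)$ for small $\epsilon$. So if every linked set is directly linked, the two manifolds have the same dimension, and $\mathcal K_+(\mathcal G)$ is open in $\mathcal P_+(\mathcal G)$.

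By Lemma 2.2, $\mathcal K_+(\mathcal G)$ is defined by rational equations in $P$ whose denominators are positive when $P$ is. These hold on a non-empty open subset of the parameter space of $\mathcal P_+(\mathcal G)$, and hence on all of it. □

### 5.2 Examples

The condition holds if a vertex is a parent of each of its proper descendants that lie in the same district of $V$. To see this, let $C$ link $W$, and let $v\in C\setminus W$. Then $v$ is a proper ancestor of a vertex of $W$, hence of a vertex of $C$, and so is a parent of the latter. Thus $\mathrm{hd}(C)\subseteq W$. This covers bi-directed graphs, multivariate regression chain graphs and transitive ancestral graphs.

Maximality is not enough. In the maximal ancestral graph with edges
$$a\to b\to c\to d,\qquad b\leftrightarrow e\leftrightarrow d,$$
the set $\{a,d,e\}$ is linked only by $C=\{b,d,e\}$, and $b\in\mathrm{hd}(C)$. The canonical DAG imposes the additional equation that $\sum_{x_b}Q_C$ does not depend on $x_a$.

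### 5.3 Undirected Edges

Let $\mathcal G$ be any ancestral graph, and let $U$ be the set of vertices at which there is no arrowhead. Let $\mathcal G'$ be $\mathcal G$ with its undirected edges deleted. Add to $\mathcal D(\mathcal G')$ a selection variable for each clique of the undirected subgraph, having that clique as its parents. Only the hidden variables are allowed negative weights.

**Corollary 5.2** *After conditioning on the selection variables, this DAG generates every strictly positive distribution on $\mathfrak X_V$ obeying the global Markov property for $\mathcal G$ if and only if every linked set of $\mathcal G'$ is directly linked.*

*Proof:* The distributions generated have the form $\psi(x_U)Q_{V\setminus U}$, where $\psi$ is any distribution factorizing over the cliques.

A strictly positive $P$ obeys the Markov property if and only if two conditions hold. First, $P(x_U)$ factorizes over the cliques. Second, for each $A=\mathrm{an}(A)$ containing $U$, the conditional $P(x_{A\setminus U}\mid x_U)$ is a product of functions of $x_{C\cup\mathrm{pa}(C)}$ over the districts $C$ of $A\setminus U$. Necessity follows from the Hammersley–Clifford theorem, and from the chain rule together with (A2). Sufficiency follows from the augmentation criterion, since an anterior set meets $U$ in a union of undirected components.

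The second condition is the same for $\mathcal G$ and $\mathcal G'$. The result now follows from Theorems 4.1 and 5.1 applied to $\mathcal G'$. □

## 6 Positive Parametrizations

In this section $\mathcal D$ is exogenous, and all parametrizations are ordinary probability models.

### 6.1 Hidden Variable Models as Curved Exponential Families

**Theorem 6.1** *Suppose that each hidden variable has a fixed finite number of states, at least $|\mathfrak X_V|$. The distributions generated by positive parametrizations form a connected open subset of $\mathcal K_+(\mathcal G)$, which does not depend on these numbers. This set is therefore a curved exponential family of dimension $d(\mathcal G)$.*

*Proof:* Suppose $P$ has a positive parametrization with any finite hidden state spaces. It is a mixture of its conditional distributions given one hidden variable. By Carathéodory's theorem, that variable can be re-weighted to use at most $|\mathfrak X_V|$ states, without changing $P$ or the other tables. Do this for each hidden variable in turn, and then duplicate states to reach the prescribed numbers. Thus we may allow arbitrary finite hidden state spaces.

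Let $P^*\in\mathcal K_+(\mathcal G)$ tend to $P$. By Lemma 2.2 its kernels tend to those of $P$. Apply Theorem 3.3, starting from a positive parametrization of $P$. The inserted contrasts tend to zero, and by Lemma 3.2 so do the changes to the tables. Hence every $P^*$ sufficiently near $P$ has a positive parametrization.

Finally, the set is connected because it is the continuous image of a product of open simplices. □

In words, near any distribution generated with positive tables, the hidden variable model and the nested model coincide. A distribution on the relative boundary of the hidden variable model must have a zero in some table of every parametrization that generates it.

### 6.2 Non-Identification at Almost Every Point

Suppose that $Q_{A_1},\dots,Q_{A_r}$ are known, from observation ($A_i=V$) or from experiments. Let $\mathcal A$ be the smallest closed family containing these sets. Let $X,Y\subseteq V$ be disjoint, with $Y\ne\emptyset$, and let $B$ be the set of ancestors of $Y$ in the subgraph on $V\setminus X$. The effect of $X$ on $Y$ is
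$$p(x_Y\mid \mathrm{do}(x_X))=\sum_{x_{B\setminus Y}}Q_B .$$
If every district of $B$ is in $\mathcal A$, Lemma 2.2 identifies this effect for positive parametrizations.

**Theorem 6.2** *Suppose some district $C$ of $B$ is not in $\mathcal A$, and fix any finite hidden state spaces. For every positive parametrization there is another, possibly with more hidden states, having the same $Q_{A_1},\dots,Q_{A_r}$ but a different $Q_B$. For Lebesgue almost every positive parametrization, the second can be chosen to give a different effect of $X$ on $Y$.*

*Proof:* For each $w\in B\setminus Y$ choose a child $\gamma(w)\in B$. Put
$$\pi_v=\chi(x_v)\prod_{w:\,\gamma(w)=v}\chi(x_w),\qquad f=\prod_{v\in C}\pi_v .$$
For $h\in\mathrm{hd}(C)$ the factor $\chi(x_h)$ occurs exactly once, so $f$ is a non-zero contrast on $C$.

Insert $\epsilon f$ at $C$, and then use Theorem 3.3 to restore the original kernels on $\mathcal A$. For small $\epsilon$ all tables remain positive. By (4) and induction, the restoring contrasts vanish except at connected sets that contain $C$. These contain it strictly, since $C\notin\mathcal A$, and so none is a subset of $B$. Hence $Q_B$ changes by exactly $\epsilon fQ_{B\setminus C}\not\equiv0$.

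The effect at $x_Y=0$, $x_X=0$ changes by $\epsilon\sum_{x_{B\setminus Y}}fQ_{B\setminus C}$. This sum is a polynomial in the original tables, so it suffices to find one proper parametrization at which it is non-zero.

Let each $v\in B\setminus C$ equal the parity of the number of $w$ with $\gamma(w)=v$ and $x_w=1$. In a non-zero term of the sum, $x_B$ is binary and $\pi_v=1$ for $v\in B\setminus C$. Consequently
$$f=\prod_{v\in B}\pi_v=\prod_{v\in Y}\chi(x_v)=1 .$$
The term with $x_B=0$ is non-zero, so the sum is positive. □

## 7 Continuous Variables

We now replace sums over observed states by integrals. An observed table is a bounded measurable function integrating to one in its own variable. A hidden variable may have any measurable state space, and carries a finite signed measure of total mass one.

Lemmas 2.1 and 2.2 then hold by Fubini's theorem. The proof of (4) applies to an infinite series (3), provided that the $g_{jv}$ are uniformly bounded in the supremum and $L^1(dx_v)$ norms, and
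$$\sum_j|c_j|^{1/|C|}<\infty. \tag{6}$$
Thus only Lemma 3.1 needs to be replaced.

### 7.1 Smooth Densities

**Theorem 7.1** *A strictly positive $C^\infty$ density on $[0,1]^V$ is nested Markov if and only if $\mathcal D(\mathcal G)$ generates it with signed hidden variables and non-negative observed tables.*

*Proof:* A density so generated is nested Markov by Lemmas 2.1 and 2.2. For the converse we follow Theorem 3.3, starting from uniform tables. The target kernels are smooth by Lemma 2.2. By (4), so is each contrast $f$ that has to be inserted.

Extend $f$ to a smooth function of period two in each coordinate. Its Fourier series has the form $\sum_jc_j\prod_{w}\phi_{jw}(x_w)$, where $w$ ranges over $C\cup\mathrm{pa}(C)$ and $|\phi_{jw}|\le1$. The coefficients decrease faster than any power of the frequency, so (6) holds. We distribute the factors of each term as follows.

- For $h\in\mathrm{hd}(C)$, subtract from $\phi_{jh}$ its integral, which does not change $f$. Assign the result to $h$.
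- For $w\in\mathrm{pa}(C)$, choose a child in $C$ and assign $\phi_{jw}$ to that child.
- For $w\in C\setminus\mathrm{hd}(C)$, also multiply by $\cos^2(2\pi x_w)+\sin^2(2\pi x_w)$ and expand. Assign one of the two equal factors to $w$, and the other to its chosen child.

The product assigned to $v$ has exactly one factor involving $x_v$, and that factor integrates to zero. This gives (3).

At the end of the construction, a vertex without a hidden parent has the positive table $Q_{\{v\}}$. The other tables are bounded, so their signs may be moved to the hidden variables as in Theorem 4.1. □

### 7.2 Gaussian Ancestral Graph Models

**Theorem 7.2** *Let $\mathcal G$ be an ancestral graph without undirected edges. Every distribution in its Gaussian model is generated by $\mathcal D(\mathcal G)$ with signed hidden variables and non-negative observed tables.*

If $\mathcal G$ is maximal, these are all the non-singular normal distributions obeying its global Markov property (Richardson and Spirtes, 2002, Theorem 8.14). The hidden variables that we construct are not Gaussian.

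*Proof:* By Section 8.5 of that paper, each $X_v$ is an affine function of its parents plus an error. The errors are jointly normal, and uncorrelated unless joined by a bi-directed edge. Their marginal densities thus form a kernel system for the bi-directed subgraph. It suffices to generate the errors, and then to shift each table by the appropriate function of the parents.

Follow Theorem 3.3, starting with the standard normal density $\varphi$ at each vertex. By (4), each contrast is a Schwartz function with zero integral in every coordinate. Expand it in products of Hermite functions $h_n$. The coefficients decrease faster than any power, while the supremum and $L^1$ norms of $h_n$ grow at most polynomially. Replacing each $h_n$ by $h_n-\varphi\int h_n$ leaves the contrast unchanged. After rescaling we obtain (3) and (6).

A vertex without a hidden parent ends with a normal table. At any other vertex let $k^+$ and $k^-$ be the positive and negative parts of the table, and let $m=\int k^-$. This is bounded, uniformly in the hidden variables, by some $t>0$. Then
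$$k=(1+t)\,\frac{k^++(t-m)\varphi}{1+t}\;-\;t\,\frac{k^-+(t-m)\varphi}{t},$$
and both fractions are probability densities. Attach the weights $1+t$ and $-t$ to a hidden parent. □

### 7.3 Some Regularity Is Needed

Consider $a\to b\leftrightarrow c\leftarrow d$. Let $a$ and $d$ be independent, each with full support on the disjoint union of the sets $\{0,1\}^n$. Given $a$ and $d$, let $b$ and $c$ be fair signs. Let their correlation be $\frac12(-1)^{a\cdot d}$ if $a$ and $d$ have equal length, and zero otherwise. This distribution obeys the global Markov property.

A representation with non-negative observed tables and hidden measure $\mu$ would give $\frac12(-1)^{a\cdot d}=\int F_\lambda(a)G_\lambda(d)\,d\mu(\lambda)$, with $|F|,|G|\le1$. Multiply by $(-1)^{a\cdot d}$ and average over strings of length $n$. The matrix $((-1)^{a\cdot d})$ has spectral norm $2^{n/2}$, so $\frac12\le2^{-n/2}\|\mu\|$ for every $n$, where $\|\mu\|$ is the total variation. No finite signed measure satisfies this.

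## 8 Relation to Other Work

### 8.1 Negative Weights

For Bell experiments, which have a single hidden variable, signed weights are known to generate exactly the no-signalling distributions (Abramsky and Brandenburger, 2011; Degorre et al., 2011; Al-Safi and Short, 2013). That problem is linear in the weights, whereas ours requires a product of weights, one for each edge. The estimate in Section 7.3 is a standard argument from that literature.

The closest work is that of Becsi and Hoban (2026), who study signed hidden variables in general Bayesian networks. To our knowledge, equality with the nested model was obtained there for a restricted class of networks, and conjectured in general. Theorem 4.1 proves it for all graphs and all strictly positive discrete distributions. Condition (i) and Section 4.3 describe what happens when there are zeros.

### 8.2 Margins of DAG Models

Evans (2018) computes the tangent cone of the hidden variable model at the uniform distribution, also by combining zero-sum perturbations. He deduces that the hidden variable and nested models have the same Zariski closure, and that the former is a curved exponential family almost everywhere. The new ingredient here is the exact formula (4), which holds at every parametrization and for contrasts of any size. This gives surjectivity in Theorem 4.1, and leaves no exceptional points in Theorem 6.1.

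The indexing of contrasts by heads follows Evans and Richardson (2019). The criterion in Theorem 5.1 amounts to comparing their parameters with those of Evans and Richardson (2014). The use of Carathéodory's theorem follows Rosset et al. (2018). For what can be generated without negative weights, see Drton and Yu (2010) in the Gaussian case and Evans (2023) in the discrete case.

### 8.3 Identification

Completeness of the identification procedure is due to Shpitser and Pearl (2006) and Huang and Valtorta (2006). It was extended to several experiments by Lee et al. (2019) and Kivva et al. (2022). These proofs exhibit particular pairs of models that agree on the data, whereas Theorem 6.2 supplies a partner for almost every model. Our use of parities along a spanning tree and a directed forest is borrowed from the construction of Shpitser and Pearl.

## 9 Discussion

For strictly positive discrete distributions, the two obstacles to a full parametrization by the canonical DAG have now been separated exactly. Additional equations arise when a linked set is not directly linked. Every other restriction comes from the non-negativity of the hidden weights.

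The representation has limitations. Its hidden state spaces can be very large, and its parameters are not identified, so the coordinates of Evans and Richardson (2019) remain preferable for fitting. A signed parametrization is also not a causal explanation, since it may assign negative probabilities in experiments that were not performed.

The least total variation of the hidden weights needed to generate a distribution measures its departure from the ordinary hidden variable model. We have not determined how this quantity grows with the graph, nor how few hidden states suffice in Theorem 6.1.
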